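# Pure Differential Privacy Amplification via Aggregation: a Proof by One Swap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Can an intermediate party improve a pure differential privacy (DP) guarantee without adding noise? A shuffler cannot when each user sends a single message. Wei et al. showed that an aggregator, which releases only the sum of the messages, can do so for randomized response with inputs {−1, 1} and outputs {−2, −1, 1, 2}. We give a short, self-contained proof of their theorem, with the same constant, for every local privacy level and every number of users n ≥ 3. The proof reduces to three users. Swapping two messages then handles every value of the sum except one, and that value comes from only four message triples. These two cases give the two terms of the constant. For every positive local privacy parameter, we also check that the constant is optimal for n = 3 and that the theorem fails for n ≤ 2, so the restriction on n is necessary.

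**Index Terms**—Differential privacy, privacy amplification, aggregation model, shuffle model

## I. INTRODUCTION

Many useful statistics are computed from data that their owners would rather not disclose. Differential privacy [2] limits what such a statistic can reveal about any one person. When no collector is trusted, each user can randomize their own record before sending it, but this costs accuracy. It therefore matters whether an intermediate party can strengthen the users' guarantee at no further cost in noise.

Two kinds of intermediate party have been widely studied. A shuffler hides who sent which message, and an aggregator hides everything except the sum. Shuffling amplifies approximate DP [4], [5]. For pure DP with one message per user, Balcer and Cheu [3] proved that it gives no improvement.

Wei et al. [1] compared the two models. Their separation theorem [1, Theorem 7], the first finding listed in their conclusion, shows that aggregation can amplify pure DP. Their proof writes the ratio of output probabilities as a quotient of convolutions. It examines the point masses of the other users' sum over different ranges of outputs, and obtains the constant from extremal datasets of three users. The constant is a maximum of two quite different expressions. The question behind this paper is whether one can see where these come from without working through the distribution of the sum.

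**Contributions.** We give a simpler proof of the separation theorem.

- We prove the bound of [1] for all local privacy levels and all n ≥ 3 (Theorem 1). The proof computes no convolution. One inequality, obtained by swapping two messages, replaces the analysis of output ranges, and only one output is evaluated explicitly.
- We settle the range of n, which the statement in [1] leaves implicit. For a positive local privacy parameter, the bound is false for n ≤ 2 and exact for n = 3 (Theorem 2). Thus Theorem 1 covers every case in which the statement is true.
- For completeness, we include the short, known arguments on the shuffle side (Theorem 3), so the whole separation can be checked here.

The theorem, the randomizer and the constant are due to Wei et al. Our contribution is the proof. We do not revisit the other results of [1], on Gaussian and Laplace noise, statistical queries, accuracy and efficiency.

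## II. PRELIMINARIES

Two datasets in $\mathcal X^n$ are *neighbors* if they differ in exactly one entry.

**Definition 1** (Differential privacy [2]). A randomized algorithm $M$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[M(X)\in E]\le e^{\varepsilon}\,\mathbb P[M(X')\in E]+\delta$$
for all neighbors $X,X'$ and all events $E$. When $\delta=0$, we call the guarantee *pure* and write $\varepsilon$-DP.

If $M$ has finitely many outputs, it suffices to check $\varepsilon$-DP on single outputs. We also use the *post-processing* property [6, Proposition 2.1]: if $M$ is $(\varepsilon,\delta)$-DP, then so is $f(M(\cdot))$ for any fixed map $f$, which may use independent randomness.

## III. SHUFFLE MODEL AND AGGREGATION MODEL

In both models, user $i$ holds $x_i$ and sends one message $y_i=R(x_i)$. The $n$ users run the randomizer $R$ independently. The models differ in what reaches the analyzer.

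### A. Shuffle Model

**Definition 2** ([7]). In the single-message shuffle protocol $P_S$ with randomizer $R$, the analyzer sees $y_1,\dots,y_n$ in a uniformly random order.

### B. Aggregation Model

**Definition 3** ([1]). In the aggregation protocol $P_A$ with a real-valued randomizer $R$, the analyzer sees $y_1+\dots+y_n$.

A protocol of either kind is $(\varepsilon,\delta)$-DP for $n$ users if the analyzer's view, as a function of $(x_1,\dots,x_n)$, satisfies Definition 1.

### C. Concrete Protocol

Fix $\varepsilon_L\ge0$ and write $t=e^{\varepsilon_L}\ge1$. Figure 1 shows the protocol of [1]. Its randomizer is $\varepsilon_L$-DP.

> **Randomizer** $R_t(x)$
> Input: $x\in\{-1,1\}$. Output: $y\in\{-2,-1,1,2\}$.
> Return $x$ with probability $t/(t+3)$, and each of the other three values with probability $1/(t+3)$.
>
> **Aggregator**
> Return $y_1+\dots+y_n$ to the analyzer.

*Fig. 1: The aggregation protocol with randomizer $R_t$.*

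Call user $i$ *truthful* if $y_i=x_i$. The *weight* of a message vector under a dataset $X$ is
$$t^{\,\text{number of truthful users}}.$$
Its probability is its weight divided by $(t+3)^n$. We write $W_X(k)$ for the total weight of the message vectors with sum $k$. The protocol is $\varepsilon$-DP exactly when $W_X(k)\le e^\varepsilon W_{X'}(k)$ for all neighbors $X,X'$ and all $k$.

## IV. PRIVACY AMPLIFICATION

### A. Analysis of the Concrete Aggregation Protocol

Informally, changing a user's input from −1 to 1 favors only those outcomes in which that user sends 1. If someone else sent a different message, the two users could have traded messages without changing the sum. With three users, such a trade is unavailable only at $(1,1,1)$.

**Theorem 1** ([1, Theorem 7]). *For every $\varepsilon_L\ge0$ and $n\ge3$, the aggregation protocol with randomizer $R_t$, where $t=e^{\varepsilon_L}$, is $\varepsilon_A$-DP for*
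$$\varepsilon_A=\max\left\{\ln\frac{2t+1}{3},\ \ln\frac{t^3+3}{t^2+t+2}\right\}.$$

**Proof.** Label the users so that the neighbors differ at user 1. Adding the messages of users $4,\dots,n$ is the same post-processing under both datasets, so we may take $n=3$. Negating all inputs and messages preserves weights, so we may take
$$X=(1,x_2,x_3),\qquad X'=(-1,x_2,x_3).$$
We must show that $W_X(k)\le e^{\varepsilon_A}W_{X'}(k)$ for every $k$.

*Case $k\ne3$.* Write $W_{X'}(k)=a+b$, where $a$ is the contribution of the triples with $y_1=1$ and $b$ is that of the rest. We claim that $a\le2b$.

A triple counted in $a$ is not $(1,1,1)$. Take the first $j\in\{2,3\}$ with $y_j\ne1$, and swap $y_1$ with $y_j$. The result is counted in $b$, and its weight under $X'$ is no smaller:

- If $x_j=-1$, the two users have the same input, so the weight is unchanged.
- If $x_j=1$, neither user was truthful before the swap, so the weight cannot fall.

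The result and $j$ determine the original triple, so the map is at most two-to-one. This proves $a\le2b$.

Passing from $X'$ to $X$ multiplies the weight by $t$ when $y_1=1$, and by at most 1 otherwise. Hence
$$W_X(k)\le(a+b)+(t-1)a\le\Big(1+\tfrac23(t-1)\Big)(a+b)=\frac{2t+1}{3}\,W_{X'}(k).$$

*Case $k=3$.* The triples with this sum are $(1,1,1)$, $(-1,2,2)$, $(2,-1,2)$ and $(2,2,-1)$. The first has weight $tu$ under $X$ and $u$ under $X'$, where $1\le u\le t^2$. The second has weights $1$ and $t$, respectively. The last two have the same total weight $c\ge2$ under both datasets. Therefore
$$\frac{W_X(3)}{W_{X'}(3)}=\frac{tu+1+c}{u+t+c}=1+(t-1)\,\frac{u-1}{u+t+c}.\tag{1}$$
This is nondecreasing in $u$ and nonincreasing in $c$. It is thus at most its value at $u=t^2$, $c=2$, which is $(t^3+3)/(t^2+t+2)$. ∎

### B. Sharpness and the Number of Users

The next theorem confirms that the bound is a real improvement on $\varepsilon_L$. It also shows that the proof loses nothing at three users, and that fewer users do not suffice. The extremal outputs in part 2 are, up to sign, those identified in [1].

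**Theorem 2.** *Let $\varepsilon_L>0$, and consider the protocol and the constant $\varepsilon_A$ of Theorem 1.*

1. *We have $\varepsilon_A<\varepsilon_L$.*
2. *For $n=3$, the protocol is not $\varepsilon$-DP for any $\varepsilon<\varepsilon_A$.*
3. *For $n\in\{1,2\}$, the protocol is not $\varepsilon$-DP for any $\varepsilon<\varepsilon_L$.*

**Proof.** Since $t>1$, we have $(2t+1)/3<t$ and
$$t(t^2+t+2)-(t^3+3)=(t-1)(t+3)>0.$$
This gives part 1.

For part 2, first take $x_2=x_3=1$ in (1). Then $u=t^2$ and $c=2$, so the second term of $\varepsilon_A$ is attained. Next take $x_2=x_3=-1$ and $k=4$. The only triples with this sum are the three orderings of $(1,1,2)$. Thus $W_X(4)=2t+1$ and $W_{X'}(4)=3$, so the first term is attained.

For part 3, when $n\le2$ the sum equals $n$ only if every message is 1. Changing the first input from −1 to 1 multiplies the probability of that event by $t$. ∎

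### C. Comparison with the Shuffle Model

It remains to run the same randomizer through a shuffler. Part 1 below is [1, Theorem 6], and part 2 is the argument of [3, Claim 4.2] applied to $R_t$.

**Theorem 3.** *Let $P_S$ be a single-message shuffle protocol and $P_A$ an aggregation protocol, with the same real-valued randomizer and the same number $n\ge1$ of users.*

1. *If $P_S$ is $(\varepsilon,\delta)$-DP, then so is $P_A$.*
2. *If the randomizer is $R_t$, then $P_S$ is not $\varepsilon$-DP for any $\varepsilon<\varepsilon_L$.*

**Proof.** The sum is a function of the shuffled messages, so part 1 is post-processing. For part 2, the shuffler outputs $(1,\dots,1)$ exactly when every message is 1. Changing the first input from −1 to 1 multiplies the probability of this output by $t$. ∎

Theorems 1–3 give the separation. For $R_t$ with $\varepsilon_L>0$ and $n\ge3$, aggregation achieves $\varepsilon_A<\varepsilon_L$, whereas single-message shuffling cannot go below $\varepsilon_L$. The proof also shows why. The shuffler exposes the outcome $(1,1,1)$, while the aggregator merges it with the three orderings of $(-1,2,2)$.

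## V. RELATED WORK

The closest work is Wei et al. [1], whose theorem we reprove and whose extremal examples already involve three users. We know of no other proof of that theorem. Balcer and Cheu [3] proved the impossibility result for single-message shuffling. Their Claim 4.4 uses the set $\{0,1,3,4\}$, a translate of the alphabet in Figure 1, in a multi-message construction. There, adding several users' contributions fills the gap in the set and gives a finite privacy parameter.

The idea that a user is protected because someone else could have sent the same message is central to amplification by shuffling. It appears in the privacy blanket of Balle et al. [4] and in the clones of Feldman et al. [5], both of which give approximate DP. Meehan et al. [8] use swaps of locally randomized responses to analyze a different, inferential notion of privacy. Comparing two families of configurations through a local move with few preimages is the classical switching method of combinatorics; see, for example, McKay [9]. Our swap is an elementary instance of that method, and it relies on no result from these papers.

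## VI. CONCLUSION AND FUTURE WORK

We gave a short proof that aggregation amplifies pure DP for the randomizer of Wei et al. with at least three users. The term $(2t+1)/3$ reflects the two partners with whom a user can swap messages. The other term comes from the single sum at which a swap may be unavailable. The bound is exact for three users. We have not determined the best parameter for $n\ge4$, which is a natural next question.

## REFERENCES

[1] Y. Wei, J. Jia, Y. Wu, C. Hu, C. Dong, Z. Liu, X. Chen, Y. Peng, and S. Wang, "Distributed differential privacy via shuffling vs aggregation: a curious study," Cryptology ePrint Archive, Paper 2023/1764, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] V. Balcer and A. Cheu, "Separating local & shuffled differential privacy via histograms," in *ITC*, 2020. Claim numbers refer to arXiv:1911.06879.

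[4] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," in *CRYPTO*, 2019.

[5] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," in *FOCS*, 2021.

[6] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, 2014.

[7] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," in *EUROCRYPT*, 2019.

[8] C. Meehan, A. Roy Chowdhury, K. Chaudhuri, and S. Jha, "A shuffling framework for local differential privacy," arXiv:2106.06603, 2021.

[9] B. D. McKay, "Subgraphs of random graphs with specified degrees," *Congressus Numerantium*, vol. 33, 1981.
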